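\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=25mm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\res}{\operatorname{res}}

\title{Approximate mutual independence from dichotomies,\\ with no loss in the dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Marrelec and Giron proved that a random vector is mutually independent across the intersection of its independent dichotomies. We prove a stable form of this theorem. Let $d(\sigma)$ be the total variation distance from the law of the vector to the laws that factorize along a partition $\sigma$. If dichotomies $\delta$ coarser than $\sigma$ carry weights $w_\delta$ such that every two blocks of $\sigma$ are separated with total weight at least one, then $d(\sigma)\le C\sum_\delta w_\delta d(\delta)$. The constant $C$ is absolute and the law is arbitrary. In particular, if all dichotomies coarser than a $k$-block partition hold up to $\varepsilon$, then the partition holds up to $O(\varepsilon)$, where earlier results give $O(\min\{k\varepsilon,\sqrt\varepsilon\})$. A fixed set of $O(\log k)$ dichotomies suffices for the same conclusion. The inequality is optimal up to the value of $C$ for every family of dichotomies and every choice of tolerances. We also prove a Hellinger version whose constant is asymptotically exact.
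\end{abstract}

\section{Introduction}

Groups $X_{a_1},\dots,X_{a_k}$ of random variables are mutually independent when their joint law factorizes,
\begin{equation}\label{eq:indep}
 P=P_{a_1}\otimes\dots\otimes P_{a_k}.
\end{equation}
Much is known about testing this relation, both for two groups \citep{SRB} and for several \citep{PBSP}. The search for the groups themselves was studied by \citet{MG21,MG23}. The main result of the second paper, its Theorem~2, reduces the search to questions about two groups. If $\Delta(X)$ is the set of dichotomies (two-block partitions) across which $X$ is independent, then the finest pattern of mutual independence of $X$ is
\begin{equation}\label{eq:MG}
 \mu(X)=\wedge_{\delta\in\Delta(X)}\,\delta .
\end{equation}

Our subject is the stability of this reduction. Data can at best show that a dichotomy holds approximately, and Equation~\eqref{eq:MG} says nothing in that case. Suppose that $P$ is close in total variation to a product across each of several dichotomies. How close is it to a product across their intersection, which may have exponentially more blocks than there are dichotomies?

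Two lines of work give partial answers. Assume that all dichotomies obtained by merging the $k$ groups hold up to an error $\varepsilon$. The telescoping argument used for mixing sequences \citep{Eberlein,Yu} shows that Equation~\eqref{eq:indep} holds up to $O(k\varepsilon)$. A bound free of $k$ follows from the product test of quantum information theory. \citet{HM} proved that a unit tensor which is nearly of rank one across a uniformly random dichotomy is nearly of rank one. Their analysis was sharpened by \citet{SW} and made exact by \citet{BJW}; see \citet{BHN} for a tolerant version. Applied to $\sqrt P$, it gives a bound of the right order in Hellinger distance, but only $O(\sqrt\varepsilon)$ in total variation, and it requires the average over all dichotomies. The bound $O(\min\{k\varepsilon,\sqrt\varepsilon\})$ is the best that we could draw from the literature. Related questions about sums of functions of separate variables were studied by \citet{DG} in Hamming distance and by \citet{BW}. A specific difficulty of total variation is that it does not tensorize, even approximately \citep{Kontorovich,AKVZ}.

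We show that the true order is $\varepsilon$. More generally, the error across a partition is at most an absolute constant times a weighted sum of errors across dichotomies, provided only that the weights separate each \emph{pair} of blocks (Theorem~\ref{th:main}). This determines the worst case, up to an absolute constant, for every family of dichotomies with arbitrary tolerances: it is given by a linear program (Theorem~\ref{th:opt}). In Hellinger distance, the same program gives the worst case up to a factor that tends to one. Equation~\eqref{eq:MG} is recovered when the errors vanish.

Section~\ref{s:approx} sets up approximate independence. Section~\ref{s:dicho} states the main theorem, its optimality and its consequences. Section~\ref{s:tensor} derives the theorem from two propositions on tensors. Examples are given in Section~\ref{s:ex}, and limitations are discussed in Section~\ref{s:disc}. The longer proofs are in the appendices.

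\section{Approximate independence and partitions}\label{s:approx}

We fix the notations (Section~\ref{ss:not}) and then attach two measures of dependence to each partition (Section~\ref{ss:def}).

\subsection{Notations}\label{ss:not}

Let $N=\{1,\dots,n\}$. The variables $X_1,\dots,X_n$ take values in arbitrary measurable spaces, and $P$ is their joint law. For $a\subseteq N$, we write $\bar a=N\setminus a$ and $X_a=(X_i)_{i\in a}$, and $P_a$ is the law of $X_a$.

A partition of $N$ is written $\sigma=a_1\mid\dots\mid a_k$. The relation $\sigma\leqslant\tau$ means that $\sigma$ is finer than $\tau$. The intersection $\sigma\wedge\tau$ is the coarsest common refinement, and an empty intersection is the one-block partition. If $\sigma\leqslant\tau$, then $\tau$ \emph{separates} two blocks of $\sigma$ when they lie in different blocks of $\tau$. We denote by $\Omega_2(\sigma)$ the set of the $2^{k-1}-1$ dichotomies $\delta\geqslant\sigma$.

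For two laws, set $\TV(P,Q)=\sup_E|P(E)-Q(E)|$ and $\rho(P,Q)=\int\sqrt{dP\,dQ}$. Logarithms are natural unless a base is shown.

\subsection{Distance to a pattern of independence}\label{ss:def}

\begin{definition}
Let $\mathcal P(\sigma)$ be the set of all laws under which the blocks of $\sigma$ are mutually independent. We set
\[
 d(\sigma)=\inf_{Q\in\mathcal P(\sigma)}\TV(P,Q),\qquad
 h(\sigma)=\inf_{Q\in\mathcal P(\sigma)}\left[1-\rho(P,Q)^2\right].
\]
\end{definition}

The quantity $1-\rho^2$ is within a factor two of the squared Hellinger distance $1-\rho$. The classical inequalities $1-\rho\le\TV\le\sqrt{1-\rho^2}$ give $h/2\le d\le\sqrt h$. Both $d$ and $h$ can only increase when the partition is refined. Replacing the factors of $Q$ by the marginals of $P$, one at a time, shows that
\[
 d(\sigma)\le\TV(P,P_{a_1}\otimes\dots\otimes P_{a_k})\le(k+1)\,d(\sigma).
\]
Thus $d(\sigma)$ and $h(\sigma)$ vanish exactly when Equation~\eqref{eq:indep} holds.

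\section{Stability of dichotomic independence}\label{s:dicho}

We state the main inequality (Section~\ref{ss:main}) and its converse (Section~\ref{ss:opt}). We then apply it to the finest pattern (Section~\ref{ss:finest}) and to a testing problem (Section~\ref{ss:inf}).

\subsection{From dichotomies to their intersection}\label{ss:main}

\begin{definition}
A fractional separation of $\sigma$ is a family of weights $w_\delta\ge0$, $\delta\in\Omega_2(\sigma)$, such that for any two distinct blocks of $\sigma$, the dichotomies that separate them have total weight at least~$1$.
\end{definition}

For instance, if $\sigma$ is the intersection of a set of dichotomies, giving weight~$1$ to each of them defines a fractional separation.

\begin{theorem}\label{th:main}
There is an absolute constant $C$ such that, for every law $P$, every partition $\sigma$ and every fractional separation $w$ of $\sigma$,
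\begin{equation}\label{eq:main}
 d(\sigma)\le C\sum_\delta w_\delta\,d(\delta).
\end{equation}
One may take $C=4\times10^5$. Moreover, with $\eta=\sum_\delta w_\delta h(\delta)$,
\begin{equation}\label{eq:mainh}
 h(\sigma)\le15\,\eta,\qquad\text{and}\qquad h(\sigma)\le(1+8\sqrt\eta)\,\eta\quad\text{if }\eta\le1/15 .
\end{equation}
\end{theorem}

The proof is given in Section~\ref{s:tensor} and Appendices~\ref{an:tensor} to~\ref{an:grid}. Three choices of weights are of particular interest.

\begin{corollary}\label{co:three}
Let $\sigma$ have $k\ge2$ blocks.
\begin{enumerate}
\item[(i)] If $\bar d$ is the average of $d(\delta)$ over $\Omega_2(\sigma)$, then $\bar d\le d(\sigma)\le2C\,\bar d$.
\item[(ii)] There is a set $\mathcal D\subseteq\Omega_2(\sigma)$ of at most $\lceil16\log k\rceil$ dichotomies, not depending on $P$, such that
\[
 \max_{\delta\in\mathcal D}d(\delta)\le d(\sigma)\le4C\max_{\delta\in\mathcal D}d(\delta).
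\]
\item[(iii)] If $\sigma=\sigma_1\wedge\dots\wedge\sigma_m$ for arbitrary partitions $\sigma_j$, then $d(\sigma)\le2C\sum_jd(\sigma_j)$.
\end{enumerate}
The same statements hold for $h$, with $15$ in place of $C$.
\end{corollary}

\begin{proof}
The lower bounds follow from monotonicity.

(i) Each pair of blocks is separated by $2^{k-2}$ dichotomies. The constant weights $2^{2-k}$ therefore form a fractional separation, of total weight less than~$2$.

(ii) Draw $m=\lceil16\log k\rceil$ independent uniform subsets of the set of blocks. By Hoeffding's inequality, a given pair is separated by fewer than $m/4$ of them with probability at most $e^{-m/8}\le k^{-2}$. Hence some outcome separates every pair at least $m/4$ times. Give weight $4/m$ to each nontrivial subset drawn, counted with multiplicity.

(iii) Add up the constant weights of (i) associated with those $\sigma_j$ that have at least two blocks. The result is a fractional separation of $\sigma$, and $d(\delta)\le d(\sigma_j)$ for $\delta\in\Omega_2(\sigma_j)$.
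\end{proof}

The order $\log k$ in (ii) is necessary. Fewer than $\log_2k$ dichotomies leave some pair of blocks unseparated, and they cannot detect a dependence confined to that pair.

\subsection{Optimality}\label{ss:opt}

Fix a nonempty set $\mathcal D$ of dichotomies with intersection $\sigma$, and a tolerance $\varepsilon_\delta\in[0,1]$ for each $\delta\in\mathcal D$. Let $d^*$ be the supremum of $d(\sigma)$ over all $X$ such that $d(\delta)\le\varepsilon_\delta$ for all $\delta\in\mathcal D$. Define $h^*$ in the same way from $h$. Finally, let
\[
 \Lambda=\min\Big\{\sum_{\delta\in\mathcal D}w_\delta\varepsilon_\delta:\ w\text{ is a fractional separation of $\sigma$ supported on }\mathcal D\Big\}.
\]

\begin{theorem}\label{th:opt}
For every $\mathcal D$ and all tolerances,
\[
 1-e^{-\Lambda}\le d^*\le\min\{1,C\Lambda\},\qquad 1-e^{-\Lambda}\le h^*\le\min\{1,15\Lambda\},
\]
and $h^*\le(1+8\sqrt\Lambda)\Lambda$ if $\Lambda\le1/15$.
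\end{theorem}

The proof is in Appendix~\ref{an:opt}. Thus $d^*$ and $h^*$ are both of order $\min\{1,\Lambda\}$, and $h^*/\Lambda\to1$ as $\Lambda\to0$, uniformly in $n$ and $\mathcal D$. The laws that give the lower bounds are built from independent links between pairs of blocks. Dependence of higher order can therefore worsen the bound by at most a constant factor.

\subsection{The finest approximate pattern}\label{ss:finest}

For $\varepsilon\ge0$, let $\Delta_\varepsilon(X)$ be the set of dichotomies of $N$ with $d(\delta)\le\varepsilon$, and let $\mu_\varepsilon(X)$ be their intersection.

\begin{corollary}\label{co:gap}
The partition $\mu_\varepsilon(X)$ is finer than every partition $\tau$ with $d(\tau)\le\varepsilon$. If no dichotomy satisfies $\varepsilon<d(\delta)\le5\varepsilon$, then also
\[
 d(\mu_\varepsilon(X))\le2C\varepsilon .
\]
\end{corollary}

\begin{proof}
If $d(\tau)\le\varepsilon$, then $\Omega_2(\tau)\subseteq\Delta_\varepsilon(X)$, and $\tau$ is the intersection of $\Omega_2(\tau)$. This proves the first claim.

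Let $\delta=a\mid\bar a$ and $\delta'$ be dichotomies, and take $Q\in\mathcal P(\delta)$ and $Q'\in\mathcal P(\delta')$. The law $Q'_a\otimes Q'_{\bar a}$ belongs to $\mathcal P(\delta\wedge\delta')$ and is within $2\,\TV(Q,Q')$ of $Q=Q_a\otimes Q_{\bar a}$. Hence $d(\delta\wedge\delta')\le3d(\delta)+2d(\delta')$. When $\delta,\delta'\in\Delta_\varepsilon(X)$, every dichotomy coarser than $\delta\wedge\delta'$ thus has $d\le5\varepsilon$, and so belongs to $\Delta_\varepsilon(X)$.

It follows that the blocks of the members of $\Delta_\varepsilon(X)$, together with $\emptyset$ and $N$, form an algebra of sets. Its atoms are the blocks of $\mu_\varepsilon(X)$, so $\Omega_2(\mu_\varepsilon(X))=\Delta_\varepsilon(X)$. If this set is empty there is nothing to prove. Otherwise Corollary~\ref{co:three}(i) applies.
\end{proof}

At $\varepsilon=0$ the gap condition is vacuous, and the corollary is exactly Equation~\eqref{eq:MG}. For $\varepsilon>0$ the condition cannot simply be dropped (Section~\ref{ss:fam}).

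\subsection{Inference}\label{ss:inf}

Suppose that $P$ can be sampled, and that its density $p$ with respect to a product of $\sigma$-finite measures can be evaluated up to a constant factor. Fix a partition $\sigma$ with at least two blocks. Draw $X$ and $X'$ from $P$ and $\delta=a\mid\bar a$ uniformly from $\Omega_2(\sigma)$, all independently. Exchange $X_a$ and $X'_a$ to obtain $Y$ and $Y'$, as in a classical version of the swap test, and set
\[
 V=\max\left\{0,\ 1-\frac{p(Y)\,p(Y')}{p(X)\,p(X')}\right\}.
\]

\begin{corollary}
We have $d(\sigma)/(2C)\le\E V\le4\,d(\sigma)$. Consequently, $m$ independent copies of $V$ distinguish $d(\sigma)\le\varepsilon/(32C)$ from $d(\sigma)\ge\varepsilon$ with error probability at most $8C/(m\varepsilon)$.
\end{corollary}

\begin{proof}
The exchange is an involution that preserves the reference measure. So $\E[V\mid\delta]$ is the total variation distance between the laws of $(X,X')$ and $(Y,Y')$ given $\delta$. It is at least $d(\delta)$, because $Y$ has law $P_a\otimes P_{\bar a}$. It is at most $4d(\delta)$, because the exchange preserves $Q\otimes Q$ for $Q\in\mathcal P(\delta)$. Corollary~\ref{co:three}(i) gives the first claim. For the second, compare the sample mean with $\varepsilon/(4C)$, and use Chebyshev's inequality with $\operatorname{Var}V\le\E V$.
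\end{proof}

Thus $O(1/\varepsilon)$ samples and density evaluations suffice, whatever the number of blocks and the state spaces.

\section{Total variation and rank-one tensors}\label{s:tensor}

We state an inequality for complex tensors (Section~\ref{ss:tens}) and express total variation in terms of such tensors (Section~\ref{ss:cauchy}). Theorem~\ref{th:main} follows by combining the two (Section~\ref{ss:proof}). Until that last step, all state spaces are finite, and $\mathcal X$ is their product.

\subsection{An inequality for tensors}\label{ss:tens}

For a unit vector $\psi\in\mathbb C^{\mathcal X}$ and a partition $\sigma$, set
\[
 g_\sigma(\psi)=1-\max_\phi|\langle\phi,\psi\rangle|^2,\qquad \langle\phi,\psi\rangle=\sum_x\overline{\phi(x)}\psi(x),
\]
where $\phi$ ranges over the tensor products of unit vectors, one for each block of $\sigma$.

\begin{proposition}\label{pr:tensor}
Let $w$ be a fractional separation of $\sigma$, and let $\eta=\sum_\delta w_\delta g_\delta(\psi)$. Then $g_\sigma(\psi)\le15\eta$. If $\eta\le1/15$, then $g_\sigma(\psi)\le(1+8\sqrt\eta)\eta$.
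\end{proposition}

See Appendix~\ref{an:tensor}. For constant weights this is the soundness of the product test, for which \citet{SW} and \citet{BJW} give better constants. The point here is that the weights are arbitrary.

\subsection{A formula for the distance to independence}\label{ss:cauchy}

For real $t$, the function $P^{1/2+\ii t}$, taken to be $0$ where $P=0$, is a unit vector of $\mathbb C^{\mathcal X}$. Let $\kappa$ be the probability measure on $(0,\infty)$ with density $4/[\pi(1+4t^2)]$, and set
\[
 \Gamma(\sigma)=\int_0^\infty g_\sigma\big(P^{1/2+\ii t}\big)\,\kappa(dt).
\]

\begin{proposition}\label{pr:cauchy}
For every partition $\sigma$, we have $\frac12\Gamma(\sigma)\le d(\sigma)\le12\,200\,\Gamma(\sigma)$.
\end{proposition}

See Appendix~\ref{an:cauchy}. The left inequality comes from a known representation of the total variation between two given laws as a mixture of squared Hilbert distances \citep{Fuglede,VZ}. The work is in the right inequality. The integral allows an unrelated complex product vector at each frequency $t$, and these vectors have to be assembled into a single product law.

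\subsection{Proof of Theorem~\ref{th:main}}\label{ss:proof}

Replacing each factor of $\phi$ by its modulus cannot decrease $|\langle\phi,\sqrt P\rangle|$. Hence $g_\tau(\sqrt P)=h(\tau)$ for every partition $\tau$, and Equation~\eqref{eq:mainh} is Proposition~\ref{pr:tensor} for $\psi=\sqrt P$.

Next, apply Proposition~\ref{pr:tensor} to $P^{1/2+\ii t}$ and integrate in $t$. With Proposition~\ref{pr:cauchy}, this yields
\[
 d(\sigma)\le12\,200\,\Gamma(\sigma)\le12\,200\cdot15\sum_\delta w_\delta\Gamma(\delta)\le366\,000\sum_\delta w_\delta d(\delta).
\]
The theorem is thus proved for finite state spaces. Appendix~\ref{an:grid} extends it to arbitrary spaces with the same constants.

\section{Examples}\label{s:ex}

\subsection{Four families of dichotomies}\label{ss:fam}

Take $\sigma=1\mid2\mid\dots\mid k$ with $k\ge4$ a power of two, and a common tolerance $\varepsilon$. Each of the following families has intersection $\sigma$, so they are interchangeable when independence is exact. By Theorem~\ref{th:opt}, their stability differs widely.

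\begin{center}
\begin{tabular}{lcc}
Family $\mathcal D$ & Size & $\Lambda$\\ \hline
Initial segments $1\dots i\mid i+1\dots k$ & $k-1$ & $(k-1)\varepsilon$\\
One variable against the others & $k$ & $k\varepsilon/2$\\
Splits along each binary digit of $i-1$ & $\log_2k$ & $\varepsilon\log_2k$\\
The family of Corollary~\ref{co:three}(ii) & $\le\lceil16\log k\rceil$ & between $\varepsilon$ and $4\varepsilon$
\end{tabular}
\end{center}

In the first and third families, each dichotomy is the only one to separate some pair, so it must have weight at least~$1$. In the second, the constraints are $w_i+w_j\ge1$. The first family also shows that, without a gap, $d(\mu_\varepsilon(X))$ can be as large as $1-e^{-(k-1)\varepsilon}$.

\subsection{The product of the marginals is not stable}

The infimum in the definition of $d$ is essential. Let $X_1=\dots=X_k$ be one Bernoulli variable of parameter $1/k$. For every dichotomy, $\TV(P,P_a\otimes P_{\bar a})\le2/k$. However, the event that all variables vanish shows that
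\[
 \TV(P,P_1\otimes\dots\otimes P_k)\ge(1-1/k)-(1-1/k)^k\longrightarrow1-1/e .
\]
In the same example, the mutual information across any dichotomy is the entropy of $X_1$, while the Kullback--Leibler divergence of $P$ from the nearest product law is $k-1$ times as large. For these two measures of dependence, a loss of order $k$ is unavoidable.

\section{Discussion}\label{s:disc}

The reduction of mutual independence to dichotomies tolerates errors, and the cost of these errors is governed by how the dichotomies separate pairs of blocks. It does not otherwise depend on the number of variables or on their state spaces. Upper confidence bounds on the dependence between two groups can therefore be combined, through the linear program $\Lambda$, into a bound for a whole pattern.

The results have limits. The constant $C$ is large, and we have not tried to optimize it. For a moderate number of blocks, telescoping remains numerically better in total variation; the Hellinger bounds have much smaller constants. Also, Theorems~\ref{th:main} and~\ref{th:opt} concern the law of $X$. Estimating $d(\delta)$ from samples alone requires a model, which is why Section~\ref{ss:inf} assumes access to the density. We leave open the best value of $C$, and whether Theorem~\ref{th:main} extends to dichotomies that may split the blocks of $\sigma$.

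\appendix

\bigskip
\noindent In Appendices~\ref{an:tensor} to~\ref{an:grid}, each block of $\sigma$ is treated as one variable. Thus $\sigma=1\mid\dots\mid k$ and $\mathcal X=\mathcal X_1\times\dots\times\mathcal X_k$. The case $k=1$ is trivial, so we assume $k\ge2$.

\section{Proof of Proposition~\ref{pr:tensor}}\label{an:tensor}

For $\delta=a\mid\bar a$, view $\psi$ as a matrix $M$ with rows indexed by $x_a$ and columns by $x_{\bar a}$. Let $\lambda_1\ge\lambda_2\ge\dots$ be the eigenvalues of $MM^*$. They sum to $1$, and $g_\delta(\psi)=1-\lambda_1$. Set
\[
 \ell_\delta(\psi)=\tfrac12\left[1-\tr\big((MM^*)^2\big)\right]=\sum_{r<s}\lambda_r\lambda_s,\qquad L(\psi)=\sum_\delta w_\delta\ell_\delta(\psi).
\]
The number $\ell_\delta$ is unchanged if $a$ and $\bar a$ are exchanged, or if the orthonormal bases of the factors are changed. By the Cauchy--Binet formula, it is the sum of the squared moduli of the $2\times2$ minors of $M$. Since $\ell_\delta\le\frac12(1-\lambda_1^2)\le g_\delta$, we have $L(\psi)\le\eta$. Write $g=g_\sigma(\psi)$.

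\paragraph{Step 1: a bound near the product vectors.} We show that every unit vector satisfies
\begin{equation}\label{eq:local}
 \sqrt{L(\psi)}\ge\sqrt g\,\big(\sqrt{1-g}-\sqrt{g/2}\big).
\end{equation}
As in \citet{HM}, we expand $\psi$ around a best product vector $\phi_1\otimes\dots\otimes\phi_k$. Complete each $\phi_i$ to an orthonormal basis in which it has label $0$, and let $c_x$ be the coordinates of $\psi$ in the product basis. Then $|c_0|^2=1-g$. Moreover, $c_x=0$ when $x$ has exactly one nonzero entry, since otherwise changing the corresponding $\phi_i$ would increase the overlap. So, if $S$ is the set of indices with at least two nonzero entries,
\[
 \sum_{x\in S}|c_x|^2=\sum_{x\ne0}|c_x|^2=g .
\]

Let $x^a$ be obtained from $x$ by setting the entries outside $a$ to $0$. Say that $\delta=a\mid\bar a$ \emph{cuts} $x$ if $x^a\ne0$ and $x^{\bar a}\ne0$. For $x\in S$, the total weight $W(x)$ of the dichotomies that cut $x$ is at least $1$, because $w$ is a fractional separation. If $\delta$ cuts $x$, then the minor with rows $0,x_a$ and columns $0,x_{\bar a}$ is $c_0c_x-c_{x^a}c_{x^{\bar a}}$. For a fixed $\delta$, different indices $x$ give different minors. Therefore
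\[
 L(\psi)\ge\sum_{x\in S}\ \sum_{\delta\text{ cuts }x}\frac{w_\delta}{W(x)}\,\big|c_0c_x-c_{x^a}c_{x^{\bar a}}\big|^2 .
\]
The right side is the squared norm of a difference in a weighted $\ell^2$ space indexed by the pairs $(x,\delta)$. The term $c_0c_x$ has squared norm $(1-g)g$. For the other term, note that $\{x^a,x^{\bar a}\}$ is an unordered pair of distinct nonzero indices, and that this pair determines $x$. Each such pair thus receives total weight at most $1$, and the squared norm is at most $\frac12\big(\sum_{x\neq0}|c_x|^2\big)^2=g^2/2$. The triangle inequality gives Equation~\eqref{eq:local}.

The function $\sqrt{1-g}-\sqrt{g/2}$ is decreasing. At $g=1/5$ it is positive, with square $0.9-\sqrt{0.32}>1/3$. Hence
\begin{equation}\label{eq:local2}
 g\le1/5\ \Rightarrow\ g\le3L(\psi),\qquad\qquad g=1/5\ \Rightarrow\ L(\psi)>1/15 .
\end{equation}

\paragraph{Step 2: a path to a product vector.} We show that $\psi$ can be joined to a product vector by a continuous path of unit vectors on which $L\le L(\psi)$. The concavity used here is the one that underlies entanglement monotones \citep{Vidal}.

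Suppose that the support of $\psi$ in $\mathcal X$ has more than one point. Choose $i$ and $v\in\mathcal X_i$ such that $\{x_i=v\}$ contains part, but not all, of the support. Then $\psi=\psi_{s_0}$ for some $s_0\in(0,1)$, where
\[
 \psi_s=\sqrt s\,\psi'+\sqrt{1-s}\,\psi''
\]
and $\psi'$, $\psi''$ are unit vectors supported on $\{x_i=v\}$ and $\{x_i\ne v\}$, respectively. For each $\delta$, let the block that contains $i$ index the columns. The matrices $M'$ and $M''$ of $\psi'$ and $\psi''$ then occupy disjoint sets of columns, so
\[
 M_sM_s^*=sM'M'^*+(1-s)M''M''^* .
\]
It follows that $L(\psi_s)$ is a concave polynomial in $s$. It lies below its tangent at $s_0$, so it is at most $L(\psi)$ throughout one of the intervals $[0,s_0]$ and $[s_0,1]$. Follow that interval to its end, where the support is strictly smaller. After finitely many such moves, the support is a single point and the vector is a product.

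\paragraph{Step 3: conclusion.} Assume $\eta\le1/15$. If $g>1/5$, then by continuity of $g_\sigma$ the path contains a vector with $g_\sigma=1/5$ and $L\le1/15$. This contradicts Equation~\eqref{eq:local2}. Hence $g\le1/5$, and so $g\le3\eta$. By the Cauchy--Schwarz inequality, $\frac12\sqrt g+\sqrt2\sqrt{1-g}\le\frac32$. Squaring Equation~\eqref{eq:local} therefore gives
\[
 \eta\ge g\left(1-g/2-\sqrt{2g(1-g)}\right)\ge g-\tfrac32g^{3/2},
\]
whence $g\le\eta+\frac32(3\eta)^{3/2}\le(1+8\sqrt\eta)\eta$. If instead $\eta>1/15$, then $g\le1<15\eta$. \qed

\section{Proof of Proposition~\ref{pr:cauchy}}\label{an:cauchy}

Write $g_t=g_\sigma(P^{1/2+\ii t})$, a continuous function of $t$, and $\Gamma=\Gamma(\sigma)$.

\subsection{The left inequality}

The characteristic function of the Cauchy law gives $\int\cos(tu)\,\kappa(dt)=e^{-|u|/2}$. For $p,q>0$ we have $\sqrt{pq}\,e^{-|\log(p/q)|/2}=\min\{p,q\}$. So, for any law $Q$,
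\[
 \int\operatorname{Re}\big\langle Q^{1/2+\ii t},P^{1/2+\ii t}\big\rangle\,\kappa(dt)=\sum_x\min\{P(x),Q(x)\}=1-\TV(P,Q).
\]
If $Q$ is a product law, then $Q^{1/2+\ii t}$ is a product of unit vectors. Since $1-|z|^2\le2(1-\operatorname{Re}z)$ for all complex $z$, we get $\Gamma\le2\,\TV(P,Q)$. Hence $\Gamma\le2d(\sigma)$.

\subsection{Two lemmas on additive functions}

Let $Q=Q_1\otimes\dots\otimes Q_k$ be a product law. Expectations and the norms $\|\cdot\|_1$, $\|\cdot\|_2$ refer to $Q$. A real function is \emph{additive} if it has the form $\sum_i\theta_i(x_i)$, and \emph{centered} if its expectation is zero. We write $\res(r)$ for the representative of $r$ modulo $2\pi$ in $(-\pi,\pi]$.

The first lemma turns additivity modulo $2\pi$ into true additivity, with an error that is quadratic in the size of the function.

\begin{lemma}\label{le:lift}
If a real function $u$ is congruent modulo $2\pi$ to an additive function, then there is a centered additive function $R$ such that
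\[
 \|R\|_2^2\le3\|u\|_2^2\qquad\text{and}\qquad\|u-\E u-R\|_1\le3\|u\|_2^2 .
\]
\end{lemma}

\begin{proof}
Let $b=\|u\|_2^2$. If $b\ge1/9$, take $R=0$, since $\|u-\E u\|_1\le\sqrt b\le3b$.

Assume $b<1/9$. Let $u\equiv\sum_i\theta_i$, and write $\E e^{\ii\theta_i}=m_ie^{\ii\gamma_i}$ with $m_i\ge0$. By independence,
\[
 \prod_im_i=|\E e^{\ii u}|\ge\E\cos u\ge1-b/2 .
\]
Set $r_i=\res(\theta_i-\gamma_i)$, so that $\E\cos r_i=m_i$. As $r^2\le\frac{\pi^2}2(1-\cos r)$ on $[-\pi,\pi]$,
\[
 \sum_i\E r_i^2\le\frac{\pi^2}2\sum_i(1-m_i)\le-\frac{\pi^2}2\log(1-b/2)\le\frac{\pi^2}{2}\cdot\frac{9b}{17}\le3b .
\]
Take $R=\sum_i(r_i-\E r_i)$. By independence, $\|R\|_2^2\le3b$.

The function $Z=u-\sum_i(r_i+\gamma_i)$ takes values in $2\pi\mathbb Z$, and $Z-\E Z=u-\E u-R$. If $Z'$ is an independent copy of $Z$, then
\[
 \E|Z-\E Z|\le\E|Z-Z'|\le\frac{\E(Z-Z')^2}{2\pi}=\frac{\|u-\E u-R\|_2^2}{\pi}\le\frac{(1+\sqrt3)^2}{\pi}\,b\le3b .\qedhere
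\]
\end{proof}

The second lemma rests on the usual linearization of a product, used in a similar way by \citet{AKVZ}.

\begin{lemma}\label{le:prod}
For every centered additive function $G$,
\[
 d(\sigma)\le\sum_x\big|P(x)-Q(x)(1+G(x))\big|+\|G\|_2^2 .
\]
\end{lemma}

\begin{proof}
Let $\xi$ denote the right side. Write $G=\sum_iG_i(x_i)$ with each $G_i$ centered, and let $v=\|G\|_2^2=\sum_i\|G_i\|_2^2$. We may assume $v\le1$, since $d\le1$. The products $\prod_{i\in I}G_i$ over distinct sets $I$ are orthogonal, so
\[
 \Big\|\prod_i(1+G_i)-1-G\Big\|_2^2=\prod_i\big(1+\|G_i\|_2^2\big)-1-v\le e^v-1-v\le v^2 .
\]
Hence $T=\prod_iQ_i(1+G_i)$ satisfies $\sum_x|P-T|\le\xi$. Since $P\ge0$, the same bound holds with $|T|$ in place of $T$. The function $|T|$ is a nonnegative product, and its total mass $m$ satisfies $1\le m\le1+\xi$. So $|T|/m$ is a product law at $\ell^1$ distance at most $2\xi$ from $P$, that is, at total variation distance at most $\xi$.
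\end{proof}

\subsection{The right inequality}

\paragraph{Step 1: a reference law.} Since $|\langle\phi,P^{1/2+\ii t}\rangle|\le\langle|\phi|,\sqrt P\rangle$, we have $g_0\le g_t$ for all $t$, and therefore $g_0\le\Gamma$. Choose a product law $Q$ with $\rho(P,Q)^2=1-g_0$. Then
\begin{equation}\label{eq:H}
 H:=\sum_x\big(\sqrt{P(x)}-\sqrt{Q(x)}\big)^2=2(1-\rho(P,Q))\le2g_0\le2\Gamma .
\end{equation}
With the convention $\log0=0$, define $f(x)=\log P(x)-\sum_i\log Q_i(x_i)$ on all of $\mathcal X$.

\paragraph{Step 2: the phase error at each frequency.} We claim that for every $t>0$ there is a function $e_t$ such that
\begin{equation}\label{eq:phase}
 tf-e_t\text{ is congruent modulo $2\pi$ to an additive function},\qquad|e_t|\le\pi,\qquad\|e_t\|_2^2\le58\,g_t .
\end{equation}
Choose a unit product vector $\phi$ with $\langle\phi,P^{1/2+\ii t}\rangle=\sqrt{1-g_t}$. Write $\phi=|\phi|e^{\ii\Theta}$ with $\Theta$ additive, and set $e_t=\res(t\log P-\Theta)$. The first two properties are immediate. Since $\cos r\le\cos(r/2)$ on $[-\pi,\pi]$, the Cauchy--Schwarz inequality gives
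\[
 \sqrt{1-g_t}=\sum_x|\phi|\sqrt P\cos e_t\le\Big(\sum_xP\cos^2(e_t/2)\Big)^{1/2}.
\]
Thus $\sum_xP\sin^2(e_t/2)\le g_t$, and so $\sum_xPe_t^2\le\pi^2g_t$. Minkowski's inequality and $H\le2g_0\le2g_t$ then yield
\[
 \|e_t\|_2\le\Big(\sum_xPe_t^2\Big)^{1/2}+\pi\sqrt H\le\pi(1+\sqrt2)\sqrt{g_t}.
\]
As $\pi^2(1+\sqrt2)^2<58$, the claim follows.

\paragraph{Step 3: a sequence of frequencies.} For $t_0\in[\pi/2,\pi]$, set $t_j=2^jt_0$. Comparing $t^{-2}$ with the density of $\kappa$, we find
\[
 \int_{\pi/2}^{\pi}\sum_{j\ge1}\frac{g_{t_j}}{t_j}\,\frac{dt_0}{t_0}=\int_\pi^\infty\frac{g_t}{t^2}\,dt\le\frac\pi4\Big(4+\frac1{\pi^2}\Big)\Gamma\le5\log2\cdot\Gamma .
\]
We can therefore fix $t_0\in[\pi/2,\pi]$ such that
\begin{equation}\label{eq:scale}
 \sum_{j\ge1}g_{t_j}/t_j\le5\Gamma .
\end{equation}

\paragraph{Step 4: a bounded version of the log-likelihood ratio.} Let $y=\res(t_0f)/t_0$. Then $|y|\le2$, and $y=f$ wherever $|f|<1$. At a point where $Q>0$, set $z=\sqrt{P/Q}$.

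If $|z-1|\le1/3$, then $|f|=|2\log z|<1$, so $y=2\log z$. It follows that $|y|\le3|z-1|$ and, using $1-1/z\le\log z\le z-1$, that
\[
 0\le z^2-1-y\le(z-1)^2+2(z-1)^2/z\le4(z-1)^2 .
\]
If $|z-1|>1/3$, then $|y|\le6|z-1|$, and
\[
 |z^2-1-y|\le(z-1)^2+8|z-1|\le25(z-1)^2 .
\]
At a point where $Q=0$, we have $|P-Q(1+y)|=(\sqrt P-\sqrt Q)^2$. Summing over $x$ and using Equation~\eqref{eq:H}, we obtain
\begin{equation}\label{eq:y}
 \|y\|_2^2\le72\Gamma,\qquad\sum_x|P-Q(1+y)|\le50\Gamma,\qquad|\E y|\le50\Gamma .
\end{equation}
The third bound follows from the second, because $\sum_x[P-Q(1+y)]=-\E y$.

\paragraph{Step 5: assembling the frequencies.} We use a dyadic telescoping sum, in the manner of \citet{Hyers}. Set $v_0=t_0y$, $v_j=e_{t_j}$ for $j\ge1$, and
\[
 u_j=2v_j-v_{j+1}\qquad(j\ge0).
\]
Each $t_jf-v_j$ is congruent to an additive function, and $2t_jf-t_{j+1}f=0$. Hence each $u_j$ is congruent to an additive function. Since $|v_j|\le\pi$,
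\begin{equation}\label{eq:tele}
 y=\sum_{j\ge0}\Big(\frac{v_j}{t_j}-\frac{v_{j+1}}{t_{j+1}}\Big)=\sum_{j\ge0}\frac{u_j}{t_{j+1}} .
\end{equation}
We have $\|u_j\|_2^2\le6\|v_j\|_2^2+3\|v_{j+1}\|_2^2$. By Equations~\eqref{eq:phase}, \eqref{eq:scale} and~\eqref{eq:y},
\[
 B:=\sum_{j\ge0}\frac{\|u_j\|_2^2}{t_{j+1}}\le3t_0\|y\|_2^2+6\sum_{j\ge1}\frac{\|v_j\|_2^2}{t_j}\le(216\pi+6\cdot58\cdot5)\,\Gamma\le2420\,\Gamma .
\]
Let $R_j$ be given by Lemma~\ref{le:lift} for $u_j$, and set $G=\sum_{j\ge0}R_j/t_{j+1}$. The series converges in $L^2(Q)$, and the centered additive functions form a finite-dimensional subspace, so $G$ is one of them. Equation~\eqref{eq:tele} and the Cauchy--Schwarz inequality give, respectively,
\[
 \|y-\E y-G\|_1\le3B,\qquad
 \|G\|_2^2\le\Big(\sum_{j\ge0}\frac1{t_{j+1}}\Big)\sum_{j\ge0}\frac{\|R_j\|_2^2}{t_{j+1}}\le\frac{3B}{t_0}\le2B .
\]
Finally, by Lemma~\ref{le:prod} and Equation~\eqref{eq:y},
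\[
 d(\sigma)\le\sum_x|P-Q(1+y)|+|\E y|+\|y-\E y-G\|_1+\|G\|_2^2\le100\,\Gamma+5B\le12\,200\,\Gamma .
\]
This completes the proof. \qed

\section{Proof of Theorem~\ref{th:main} for arbitrary state spaces}\label{an:grid}

A \emph{grid} $\mathcal F$ is a choice of a finite measurable partition of each $\mathcal X_i$. Grids are directed by refinement. A superscript $\mathcal F$ denotes discretization on the grid. Discretization preserves product structure, does not increase $\TV$ and does not decrease $\rho$. So $d^{\mathcal F}(\delta)\le d(\delta)$ and $h^{\mathcal F}(\delta)\le h(\delta)$. The right sides in Theorem~\ref{th:main} are nondecreasing in these quantities. It is therefore enough to prove
\begin{equation}\label{eq:grid}
 d(\sigma)\le\sup_{\mathcal F}d^{\mathcal F}(\sigma),\qquad h(\sigma)\le\sup_{\mathcal F}h^{\mathcal F}(\sigma).
\end{equation}

For a finite measure $Q$, let $A(P,Q)$ denote either $\int\min\{dP,dQ\}$ or $\int\sqrt{dP\,dQ}$. In both cases $A$ is nondecreasing in $Q$, and discretization does not decrease it. Moreover,
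\begin{equation}\label{eq:aff}
 A(P,Q)=\inf_{\mathcal F}A(P^{\mathcal F},Q^{\mathcal F}).
\end{equation}
Indeed, the grids generate the product $\sigma$-field. The conditional expectations, given the grid, of the densities of $P$ and $Q$ with respect to $P+Q$ thus converge to these densities in $L^1(P+Q)$, and $A$ is continuous for this convergence.

Suppose that each grid $\mathcal F$ carries a product law $Q_{\mathcal F}$ with $A(P^{\mathcal F},Q_{\mathcal F})\ge\alpha$. Fix $K>0$. In the $i$th factor of $Q_{\mathcal F}$, remove the mass of every cell $E$ with $Q_{\mathcal F,i}(E)>KP_i(E)$. These cells have total $P_i$-mass at most $1/K$. The cells of $\mathcal X$ that are affected have total $P$-mass at most $k/K$. By the Cauchy--Schwarz inequality, $A$ decreases by at most $\sqrt{k/K}$.

The truncated factors are the discretizations of measures $q_{\mathcal F,i}P_i$, where $q_{\mathcal F,i}$ is a step function with values in $[0,K]$ and integral at most $1$. Along a subnet, each $q_{\mathcal F,i}$ converges weakly in $L^2(P_i)$ to some $q_i\ge0$ with integral at most $1$. Let $Q=\bigotimes_iq_iP_i$.

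Fix a grid $\mathcal G$. For $\mathcal F$ finer than $\mathcal G$, the discretization of $\bigotimes_iq_{\mathcal F,i}P_i$ on $\mathcal G$ has affinity $A$ at least $\alpha-\sqrt{k/K}$ with $P^{\mathcal G}$. Along the subnet, its cell masses converge to those of $Q^{\mathcal G}$. So $A(P^{\mathcal G},Q^{\mathcal G})\ge\alpha-\sqrt{k/K}$, and Equation~\eqref{eq:aff} gives the same bound for $A(P,Q)$.

Adding a nonnegative multiple of $P_i$ to each factor turns $Q$ into a product law without decreasing $A$. Letting $K\to\infty$ shows that the supremum of $A(P,\cdot)$ over $\mathcal P(\sigma)$ is at least $\alpha$. For laws, $A$ equals $1-\TV$ or $\rho$, so this proves Equation~\eqref{eq:grid}. \qed

\section{Proof of Theorem~\ref{th:opt}}\label{an:opt}

The upper bounds follow from Theorem~\ref{th:main}. For the lower bounds, linear programming duality provides numbers $p_e\ge0$, indexed by the pairs $e$ of blocks of $\sigma$, such that
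\[
 \sum_ep_e=\Lambda,\qquad\sum_{e\text{ separated by }\delta}p_e\le\varepsilon_\delta\quad(\delta\in\mathcal D).
\]
Every pair is separated by some $\delta\in\mathcal D$, so $p_e\le1$.

Let the $U_e$ be independent, with $U_e$ uniform on $(0,1)$ with probability $p_e$ and equal to $0$ otherwise. In each block $a$ of $\sigma$, let one variable be the vector $(U_e)_{e\ni a}$ and let the others be constant. Each $U_e$ thus appears as a coordinate in exactly two blocks. For $\tau\geqslant\sigma$, set $q=\prod_{e\text{ separated by }\tau}(1-p_e)$. We claim that
\begin{equation}\label{eq:exact}
 d(\tau)=h(\tau)=1-q .
\end{equation}

If $q>0$, condition $P$ on the event that $U_e=0$ for all $e$ separated by $\tau$. The resulting law $Q$ belongs to $\mathcal P(\tau)$ and satisfies $\TV(P,Q)=1-\rho(P,Q)^2=1-q$. So $d(\tau)$ and $h(\tau)$ are at most $1-q$, which is also trivially true if $q=0$.

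Conversely, let $Q\in\mathcal P(\tau)$. Let $D$ be the countable set made of $0$ and of the atoms of the real coordinates under $Q$. Let $F$ be the event that, for some $e$ separated by $\tau$, the two coordinates labeled $e$ are equal and lie outside $D$. These two coordinates are independent under $Q$, so $Q(F)=0$, whereas $P(F)=1-q$. Hence $\TV(P,Q)\ge1-q$ and, by the Cauchy--Schwarz inequality, $\rho(P,Q)^2\le q$. This proves Equation~\eqref{eq:exact}.

For $\delta\in\mathcal D$, we obtain $d(\delta)=h(\delta)\le\sum_{e\text{ separated by }\delta}p_e\le\varepsilon_\delta$. For $\sigma$, we obtain $d(\sigma)=h(\sigma)=1-\prod_e(1-p_e)\ge1-e^{-\Lambda}$. \qed

\end{document}
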